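\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathsf{E}}
\newcommand{\Sp}{\mathcal{S}^{d-1}}
\newcommand{\St}{\mathcal{V}_{d,k}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf Bahadur optimal maximal projection tests of uniformity against
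finite-rank alternatives in proportional dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test uniformity on $\Sp$ from $n$ observations when $d/n\to\delta\in(0,\infty)$.
The alternatives have a density that is a fixed function of finitely many unknown,
rescaled projections. This function is almost everywhere continuous, gives these
projections sub-Gaussian tails, and is otherwise arbitrary. We construct one maximal
projection test that is Bahadur optimal among rotation invariant tests against all
such alternatives simultaneously. Its projection index is a Wasserstein
regularization of relative entropy. In the same regime, the moment tests of
Borodavka and Ebner of order at least three have Bahadur slope zero, and the
likelihood ratio test can be powerless. The main step extends Gordon's escape
inequality, on the exponential scale, from unit vectors to orthonormal $k$-frames
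for every fixed $k$. It also shows that the largest Wasserstein distance between a
$k$-dimensional projection of a standard Gaussian sample and the standard normal law
tends to $\sqrt{k\delta}$. For $k\ge2$, Montanari and Zhou had determined this
radius up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $U_1,\dots,U_n$ be independent and identically distributed random vectors on the
unit sphere $\Sp$ of $\R^d$, and consider the hypothesis
\[
H_0:\ U_1\sim\mathcal U(\Sp)
\]
of uniformity. Borodavka and Ebner \cite{BE} proposed to reject $H_0$ when some
projection of the sample has an unusual moment. Their statistics are
\[
T_{n,\beta}=n\max_{b\in\Sp}\Big(\frac1n\sum_{j=1}^n(b^\top U_j)^\beta-\psi_d(\beta)\Big)^2,
\qquad\beta\in\N,
\]
where $\psi_d(\beta)$ is the null expectation of $(b^\top U_1)^\beta$. For fixed $d$
they computed local Bahadur efficiencies relative to the likelihood ratio test, and
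they left the high-dimensional theory open.

Bahadur's criterion compares the exponential rates at which $p$-values tend to zero
under an alternative. In a fixed regular model the likelihood ratio test attains the
best rate \cite{Bah}, and tests based on relative entropy attain it against large
classes of alternatives at once \cite{Hoe,Tus}. For growing $d$, work on uniformity
has concentrated on limit laws, detection rates and power at a fixed level. See
\cite{CPV17,CPV22} for the tests of Rayleigh and Bingham, \cite{EGM} for Sobolev
tests, and \cite{JP,Pham} for tests based on pairwise inner products.

Throughout this article,
\begin{equation}\label{eq:regime}
n\to\infty,\qquad d/n\to\delta\in(0,\infty).
\end{equation}
We ask whether maximizing over projections can still extract all the evidence
against $H_0$. The difficulty is that a uniform sample now has projections that are
far from normal \cite{DF,BKN,MZ}. Describing all of them is an open problem
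\cite{HSS}. An optimal test must discount these spurious projections without losing
a constant factor in the exponent.

To define the test, put $X_j=\sqrt d\,U_j$ and let $\bX$ be the $n\times d$ matrix
with rows $X_j^\top$. Let $\St=\{B\in\R^{d\times k}:B^\top B=I\}$ be the set of
orthonormal $k$-frames. For $a\in\R^{n\times k}$, let $\mu_a$ be the empirical
distribution of the rows of $a$. Thus $\mu_{\bX B}$ is the sample projected on $B$.
Write $\gamma_k$ for the standard normal law on $\R^k$, $\KL$ for relative entropy,
$W_2$ for the quadratic Wasserstein distance, and $\preceq$ for the positive
semidefinite order. For a $k\times k$ matrix $Y\succeq0$ and a law $\mu$ on $\R^k$
with finite second moment, define
\begin{equation}\label{eq:index}
H_Y(\mu)=\inf\Big\{\KL(\Pb^{\omega}\,\|\,\gamma_k)
+\tfrac12\E\big[(u-\omega)^\top Y(u-\omega)\big]\Big\}.
\end{equation}
The infimum runs over all pairs $(u,\omega)$ of random vectors in $\R^k$ with
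$u\sim\mu$, and $\Pb^\omega$ is the law of $\omega$. For $k\le d$ and $c>0$ we reject
for large values of the rotation invariant statistic
\begin{equation}\label{eq:stat}
M_{n,k,c}=\sup_{B\in\St}\ \sup_{0\preceq Y\preceq cI}
\Big\{H_Y(\mu_{\bX B})-\frac d{2n}\log\det(I+Y)\Big\}.
\end{equation}
The choice $Y=0$ shows that $M_{n,k,c}\ge0$. The statistic is nondecreasing in $c$.
It is also nondecreasing in $k$, as one sees by extending $B$ and padding $Y$ with
zeros.

The index connects two familiar ones. As $y\to\infty$, lower semicontinuity of
relative entropy gives $H_{yI}(\mu)\uparrow\KL(\mu\|\gamma_k)$, the entropy index of
projection pursuit \cite{Hub}. Talagrand's inequality
$W_2^2(\nu,\gamma_k)\le2\KL(\nu\|\gamma_k)$, see \cite{Tal}, and the triangle
inequality give
\begin{equation}\label{eq:talagrand}
H_{yI}(\mu)\ \ge\ \frac y{2(1+y)}W_2^2(\mu,\gamma_k)
\ \ge\ \frac y{2(1+y)}\Big\|\int u\dd\mu(u)\Big\|^2 .
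\end{equation}
So small $y$ corresponds to the Wasserstein index, and maximizing the last term over
$B$ leads to Rayleigh's statistic.

Our main result is Theorem \ref{thm:main}. Consider an alternative that depends on
at most $k$ directions, in the sense of Section \ref{sec:alt}, and let $c$ be large
enough. Then $nM_{n,k,c}$ agrees up to $o_{\Pb}(n)$ with the log-likelihood ratio of
the most powerful invariant test, and with minus the logarithm of its own $p$-value.
Combining the statistics over $k$ gives a test that is Bahadur optimal without
knowing the number of directions or the shape of the alternative.

The closest earlier result is the entropy--Wasserstein bound of Montanari and Zhou
\cite[Section 2.2]{MZ} for projections of a typical Gaussian sample. It contains an
unspecified constant, whereas optimality requires the exact penalty in
\eqref{eq:stat} at the level of large deviations. The functional \eqref{eq:index} is
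the one minimized in the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. The dual
function $g_V$ in Appendix \ref{app:main} is a multivariate form of the optimal losses
for M-estimation in \cite{BBEY,AG}. Our proofs borrow several ideas from spin glass
theory, which are credited after the respective theorems.

Section \ref{sec:null} treats the null hypothesis and Section \ref{sec:alt} the
alternatives. Section \ref{sec:bahadur} contains the optimality theorem and the
comparison with other tests, and Section \ref{sec:outlook} concludes. Auxiliary facts
and all proofs are in Appendices \ref{app:facts}--\ref{app:main}.

\section{Behaviour under the null hypothesis}\label{sec:null}
For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner
product and norm. For $a\in\R^{n\times k}$ put $\|a\|_Y^2=\tr(aYa^\top)$, and let
$\dist_Y$ be the corresponding distance. Let $\bG\in\R^{n\times d}$ and
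$\bN\in\R^{n\times k}$ be independent matrices of independent standard normal
entries. The first theorem bounds the probability that \emph{some} projection of
$\bG$ lies in a given set in terms of the law of a single projection.

\begin{theorem}\label{thm:frames}
Assume \eqref{eq:regime}. Fix $k\in\N$, a $k\times k$ matrix $Y\succ0$ and
$C_0<\infty$. For every sequence of nonempty closed sets
$A_n\subset\{a\in\R^{n\times k}:\|a\|^2\le C_0n\}$,
\[
\Pb\big(\bG B\in A_n\text{ for some }B\in\St\big)\le
e^{o(n)}\det(I+Y)^{d/2}\;\E\exp\Big(-\tfrac12\dist_Y^2(\bN,A_n)\Big).
\]
\end{theorem}

For $k=1$ this is a large deviation relative of Gordon's escape theorem \cite{Gor};
exponential forms of Gordon's comparison were used by Stojnic \cite{Sto}. Gordon's
argument rests on the sign of $(1-v^\top v')(1-b^\top b')$ for unit vectors. For
frames the analogous expression has no sign, because $B^\top B'$ need not be
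symmetric. We remove the antisymmetric part by a perturbation of negligible cost.
That perturbations force symmetric overlaps is due to Panchenko \cite{PanV}. We give
a short direct proof of what is needed, modelled on Talagrand's positivity principle
\cite[Chapter 3]{PanB}. Studying the interpolation at an extremum of a penalized free
energy follows Mourrat \cite{Mou}.

Write $\Pb_0$ for the law of the sample under $H_0$.

\begin{theorem}\label{thm:null}
Assume \eqref{eq:regime}. For fixed $k\in\N$, $c>0$ and $x\ge0$,
\[
\limsup_{n\to\infty}\frac1n\log\Pb_0(M_{n,k,c}\ge x)\le-x .
\]
In particular, $M_{n,k,c}\to0$ in probability under $H_0$. The same holds if $\bX$ is
replaced by $\bG$ in \eqref{eq:stat}.
\end{theorem}

\begin{corollary}\label{cor:radius}
Assume \eqref{eq:regime}. For every fixed $k$,
\[
\max_{B\in\St}W_2(\mu_{\bG B},\gamma_k)\longrightarrow\sqrt{k\delta}
\quad\text{in probability},
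\]
and the same holds for $\bX$ under $H_0$.
\end{corollary}

Montanari and Zhou \cite[Section 2]{MZ} found the Wasserstein radius of the set of
limiting projections for $k=1$. For $k\ge2$ they placed it between $\sqrt{k\delta}$
and a constant multiple of this number. Corollary \ref{cor:radius} shows that the
constant is one.

\section{Alternatives of finite rank}\label{sec:alt}
Let $\mathcal L_k$ be the class of Borel functions $L:\R^k\to[0,\infty)$ that are
continuous almost everywhere and satisfy
\begin{equation}\label{eq:class}
\int L\dd\gamma_k=1,\qquad L(z)\le C_Le^{\alpha\|z\|^2/2}\quad(z\in\R^k)
\end{equation}
for some $C_L\ge1$ and $\alpha\in(0,1)$. For $L\in\mathcal L_k$ and $\Theta\in\St$,
let $\Pb_\Theta$ be the law of a sample whose density with respect to
$\mathcal U(\Sp)$ is
\[
u\mapsto L_d(\sqrt d\,\Theta^\top u),\qquad L_d=L/\E_0L(\Theta^\top X_1).
\]
We call this an alternative of rank $k$ with profile $L$. The profile does not depend
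on $n$, while $\Theta=\Theta_n$ is arbitrary. The normalizing constant tends to one,
see Appendix \ref{app:facts}.

\begin{example}
The profile $e^{\kappa z-\kappa^2/2}$ gives the von Mises--Fisher law with
concentration $\kappa\sqrt d$. For $\kappa<1/2$, the profile
$\sqrt{1-2\kappa}\,e^{\kappa z^2}$ gives the Watson law with concentration
$\kappa d$. Higher ranks cover laws without rotational symmetry. Examples are finite
mixtures of the preceding laws with fixed angles between their axes, and the
Fisher--Bingham laws with $L(z)\propto\exp(v^\top z+z^\top Az)$, $A\prec I/2$.
\end{example}

Let $\mathrm dB$ be the uniform probability measure on $\St$, and put
\[
\overline\Pb=\int\Pb_B\dd B,\qquad
\Lambda_n=\frac{\mathrm d\overline\Pb}{\mathrm d\Pb_0}
=\int\prod_{j=1}^nL_d(B^\top X_j)\dd B,\qquad
K_n=\frac1n\KL(\overline\Pb\,\|\,\Pb_0).
\]
For $d>k$, rotation invariant statistics have the same joint law under every
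$\Pb_\Theta$ and under $\overline\Pb$. By the Neyman--Pearson lemma, the most powerful
invariant test against the profile $L$ therefore rejects for large $\Lambda_n$. The
next theorem shows that one projection accounts for this whole integral.

\begin{theorem}\label{thm:dominate}
Assume \eqref{eq:regime} and let $L\in\mathcal L_k$. There is a finite
$c_0=c_0(L,\delta)$ such that, for every $\eps>0$,
\[
\Pb_\Theta\Big(\frac1n\log\Lambda_n>M_{n,k,c_0}+\eps\Big)\longrightarrow0 .
\]
\end{theorem}

The projection in the proof is not $\Theta$. It is the normalized average of many
frames with nearly constant mutual overlaps. Representing a partition function
through such tuples is an idea of Subag \cite{Sub}.

\section{Bahadur efficiencies}\label{sec:bahadur}
A \emph{$p$-value} is a statistic $p_n$ with values in $[0,1]$ such that
$\Pb_0(p_n\le s)\le s$ for all $s\in[0,1]$. Its exact Bahadur slope is the limit in
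probability of $-2n^{-1}\log p_n$, when that limit exists. Let $p_{n,k,c}$ be the
attained level of $M_{n,k,c}$, that is, the function
$x\mapsto\Pb_0(M_{n,k,c}\ge x)$ evaluated at the observed value. Since
$\sum_k(2k^2)^{-1}<1$,
\[
p_n^*=\min\Big\{1,\ \min_{1\le k\le d}2k^2\,p_{n,k,k}\Big\}
\]
is a rotation invariant $p$-value for every $n$ and $d$. It has no tuning parameter.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. Let $k_0\in\N$ and $L\in\mathcal L_{k_0}$, and let
$c_0$ be as in Theorem \ref{thm:dominate}.
\begin{enumerate}[label=\roman*)]
\item For $\eps>0$, every sequence of tests of size at most $e^{-n(K_n+\eps)}$ has
power tending to zero under $\overline\Pb$. In particular, every rotation invariant
$p$-value satisfies
\[
-\frac1n\log p_n\le K_n+o_\Pb(1)\quad\text{under }\Pb_\Theta.
\]
\item For fixed $k\ge k_0$ and $c\ge c_0$, each of
\[
\frac1n\log\Lambda_n,\qquad M_{n,k,c},\qquad-\frac1n\log p_{n,k,c},\qquad
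-\frac1n\log p_n^*
\]
equals $K_n+o_\Pb(1)$ under $\Pb_\Theta$.
\end{enumerate}
\end{theorem}

This is the sense in which $p_n^*$ is Bahadur optimal against all finite-rank
alternatives. Along every subsequence on which $K_n$ converges, it has exact slope
$2\lim K_n$, and no invariant test has a larger one. By i), dropping invariance does
not help against the least favourable $\Theta$.

The theorem does not require the value of $K_n$. Variational formulas for related
quantities in models with one direction can be found in \cite{RV,BKMMZ}. We record
the following bounds.

\begin{prop}\label{prop:bounds}
Assume \eqref{eq:regime}. Let $L\in\mathcal L_k$, $\nu=L\gamma_k$ and
$m=\|\int z\dd\nu(z)\|$. Then $\limsup K_n\le\KL(\nu\|\gamma_k)$, and
\[
\liminf_{n\to\infty}K_n\ge\max\Big\{
\sup_{Y\succeq0}\Big[H_Y(\nu)-\frac\delta2\log\det(I+Y)\Big],\ \
\frac{m^2}2-\frac\delta2\log\Big(1+\frac{m^2}\delta\Big)\Big\}.
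\]
\end{prop}

As $\delta\to0$, the bounds recover the classical optimal slope
$2\KL(\nu\|\gamma_k)$. If $m\ne0$, the optimal slope is positive for every $\delta$.
Neither the likelihood ratio test nor the higher moment tests attain it in general.

\begin{example}\label{ex:lrt}
Let $k=1$ and $L(z)=2\cdot\mathbf 1\{z\ge0\}$, which gives the uniform law on an
unknown hemisphere. The maximized likelihood ratio is $2^n$ if the sample lies in some
closed hemisphere, and zero otherwise. By Wendel's formula \cite{Wen}, its attained
level under the alternative is
\[
2^{-(n-1)}\sum_{i=0}^{d-1}\binom{n-1}i .
\]
For $\delta>1/2$ this tends to one, so the likelihood ratio test is powerless. Yet
$m^2=2/\pi$, so $p_n^*$ tends to zero exponentially fast for every $\delta$.
\end{example}

\begin{prop}\label{prop:moments}
Assume \eqref{eq:regime}. For every fixed $\beta\ge3$, the test based on
$T_{n,\beta}$ has exact Bahadur slope zero against every alternative of finite rank.
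\end{prop}

\section{Conclusion and outlook}\label{sec:outlook}
In proportional dimension, the maximal projection principle loses nothing in Bahadur
efficiency against alternatives of finite rank, provided that the moments are
replaced by the penalized index in \eqref{eq:stat}.

Several questions remain. We have not shown that $K_n$ converges. Our results concern
the exponential scale, so they say nothing about power at a fixed level when
$K_n\to0$. They do not cover growing rank or profiles that change with $d$, such as
the Legendre polynomial alternatives of \cite{BE}. Finally, the maximization over $B$
is not concave, and we make no claim that it can be carried out efficiently.

\appendix
\section{Some facts on frames and on the projection index}\label{app:facts}
Constants denoted by $C$ may change from line to line and never depend on $n$. We use
three standard facts about a uniform sample.
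\begin{enumerate}[label=(F\arabic*)]
\item Comparing moments gives $\E_0e^{v^\top X_1}\le e^{\|v\|^2/2}$. Integration over
a Gaussian $v$ yields $\E_0\exp(\frac12X_1^\top DX_1)\le\det(I-D)^{-1/2}$ for
$0\preceq D\prec I$. By a net argument, for every $x>0$ there is $C$ with
$\Pb_0(\|\bX\|_\op^2>Cn)\le e^{-xn}$. The same bound holds for $\bG$.
\item One can realize $\bG=\mathrm{diag}(\rho_1,\dots,\rho_n)\bX$, where the
$d\rho_j^2$ are $\chi_d^2$ variables, independent of each other and of $\bX$. With
probability tending to one, $\max_j|\rho_j-1|\le n^{-1/4}$.
\item For $B\in\St$, the density of $B^\top X_1$ is proportional to
$(1-\|z\|^2/d)_+^{(d-k-2)/2}$. It converges pointwise to the density $\varphi$ of
$\gamma_k$. For each $\alpha'<1$ it is eventually at most $Ce^{-\alpha'\|z\|^2/2}$.
\end{enumerate}
For $L\in\mathcal L_k$ and $1<q<1/\alpha$, (F3) gives, for large $d$,
\begin{equation}\label{eq:Lq}
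\E_0L(B^\top X_1)\to1,\qquad\E_0L_d(B^\top X_1)^q\le C .
\end{equation}
By Jensen's inequality, $\E_0\Lambda_n^q\le C^n$. H\"older's inequality then provides
$x_0=x_0(L)$ such that, for events $\mathcal A_n$,
\begin{equation}\label{eq:transfer}
\Pb_0(\mathcal A_n)\le e^{-x_0n}\text{ for large }n
\quad\Longrightarrow\quad\overline\Pb(\mathcal A_n)\to0 .
\end{equation}

Call a tuple $(B_1,\dots,B_r)$ of frames \emph{$\eta$-regular} if there is a
symmetric matrix $R$ with $\|B_i^\top B_j-R\|\le\eta$ for all $i\ne j$.

\begin{lemma}\label{lem:ramsey}
For all $k$, $r$ and $\eta>0$ there is $N=N(k,r,\eta)$, independent of $d$, such that
every sequence of $N$ frames in $\St$ has an $\eta$-regular subsequence of length $r$.
\end{lemma}
\begin{proof}
Partition the $k\times k$ matrices of norm at most $\sqrt k$ into finitely many cells
of diameter at most $\tau$. Colour the pair $i<j$ by the cell of $B_i^\top B_j$. Given
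$p\ge r$, Ramsey's theorem yields, for $N$ large, $2p$ frames and a matrix $R_0$ with
$\|B_i^\top B_j-R_0\|\le\tau$ for $i<j$.

Let $C_1$ and $C_2$ be the averages of the first and of the last $p$ of these frames.
Then $\|C_1^\top C_2-R_0\|\le\tau$. Each of $\|C_1\|^2$, $\|C_2\|^2$ and
$\langle C_1,C_2\rangle$ equals $\tr R_0+O(\tau+1/p)$, with constants depending only
on $k$. Hence $\|C_1-C_2\|^2=O(\tau+1/p)$, and $R_0$ is within $O(\sqrt{\tau+1/p})$ of
the symmetric matrix $R=C_1^\top C_1$. Take $\tau$ small and $p$ large. The pairs
$i>j$ follow by transposition.
\end{proof}

For a tuple $(B_1,\dots,B_r)$ with $r\ge2$, let $\Sigma=(B_i^\top B_j)_{i,j\le r}$ be
its $rk\times rk$ Gram matrix, and put
\begin{equation}\label{eq:QV}
\overline B=\frac1r\sum_{i=1}^rB_i,\qquad Q=\overline B^\top\overline B,\qquad
V=\frac r{r-1}(I-Q).
\end{equation}
Then $0\preceq Q\preceq I$, $0\preceq V\preceq\frac r{r-1}I$ and $Q+V=I+V/r$.

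\begin{lemma}\label{lem:gram}
Every tuple satisfies $\det\Sigma\le r^k(\det V)^{r-1}$. If the frames are independent
and uniform and $r,k$ are fixed, then $\E(\det\Sigma)^{-(d-rk)/2}$ grows at most
polynomially in $d$.
\end{lemma}
\begin{proof}
Conjugate $\Sigma$ by $O\otimes I$, where $O$ is orthogonal with first row
$r^{-1/2}(1,\dots,1)$. The first diagonal block becomes $rQ$, and the other $r-1$
diagonal blocks have average $V$. Fischer's inequality and the concavity of $\log\det$
give the first claim.

For the second, write independent standard Gaussian $d\times k$ matrices as
$B_iW_i^{1/2}$. The $B_i$ are uniform and independent of the Wishart matrices $W_i$.
The joint Gram matrix $W$ of the Gaussian matrices satisfies
$\det W=\det\Sigma\prod_i\det W_i$. With $s=(d-rk)/2$ we obtain
\[
\E(\det\Sigma)^{-s}=\E(\det W)^{-s}\big/\big(\E(\det W_1)^{-s}\big)^r.
\]
By Bartlett's decomposition, numerator and denominator are each a product of $rk$
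factors of the form
$\E(\chi^2_{d-i})^{-s}=2^{-s}\Gamma(\frac{rk-i}2)/\Gamma(\frac{d-i}2)$ with
$0\le i<rk$. The ratio of two such factors is polynomially bounded in $d$.
\end{proof}

\begin{lemma}\label{lem:index}
\begin{enumerate}[label=\roman*)]
\item $H_Y(\mu)$ is nondecreasing in $Y$, and $\sqrt{H_Y}$ is Lipschitz for $W_2$
with constant $\sqrt{\|Y\|_\op/2}$. In particular, on $\{\|a\|^2\le C_0n\}$ we have
$|H_Y(\mu_a)-H_Y(\mu_{a'})|\le C\|a-a'\|/\sqrt n$.
\item Let $\psi$ be measurable and bounded below, and suppose that
$g(u)\le\psi(\omega)+\frac12(u-\omega)^\top Y(u-\omega)$ for all $u,\omega\in\R^k$.
Then $\int g\dd\mu_a\le H_Y(\mu_a)+\log\int e^\psi\dd\gamma_k$.
\item Let $Y\succ0$ and $A_n=\{a:\|a\|^2\le C_0n,\ H_Y(\mu_a)\ge x\}$. Then, with
$\dist_Y(\cdot,\emptyset)=\infty$,
\[
\limsup_{n\to\infty}\frac1n\log\E\exp\big(-\tfrac12\dist_Y^2(\bN,A_n)\big)\le-x .
\]
\end{enumerate}
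\end{lemma}
\begin{proof}
i) Monotonicity is clear. For the Lipschitz bound, glue a pair $(u,\omega)$ to an
optimal coupling of $\mu$ and $\mu'$ and apply the triangle inequality in $L^2$. The
last claim follows from $H_Y(\gamma_k)=0$ and
$W_2(\mu_a,\mu_{a'})\le\|a-a'\|/\sqrt n$.

ii) Take expectations and use the entropy inequality
$\E\psi(\omega)\le\KL(\Pb^\omega\|\gamma_k)+\log\int e^\psi\dd\gamma_k$.

iii) First let $\mathcal O$ be the orbit of one matrix $a$ under row permutations, and
put $f=\frac12\dist_Y^2(\cdot,\mathcal O)$. Let $\mathbb Q$ have density proportional
to $e^{-f}$ with respect to $\gamma_k^{\otimes n}$. Then
\[
-\log\E e^{-f(\bN)}=\KL(\mathbb Q\|\gamma_k^{\otimes n})+\int f\dd\mathbb Q .
\]
Draw a matrix from $\mathbb Q$, take a nearest point of $\mathcal O$, and choose a row
index uniformly. Let $\omega$ and $u$ be that row of the two matrices. Then
$u\sim\mu_a$ and $\int f\dd\mathbb Q=\frac n2\E(u-\omega)^\top Y(u-\omega)$.
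Superadditivity and convexity of relative entropy give
$\KL(\mathbb Q\|\gamma_k^{\otimes n})\ge n\KL(\Pb^\omega\|\gamma_k)$. Hence
\begin{equation}\label{eq:orbit}
\E\exp\big(-\tfrac12\dist_Y^2(\bN,\mathcal O)\big)\le e^{-nH_Y(\mu_a)} .
\end{equation}

Now fix $\tau\in(0,1)$, and obtain $A_n'$ from $A_n$ by rounding all entries towards
zero to $\tau\mathbb Z$. By i), $H_Y(\mu_a)\ge x-C\tau$ on $A_n'$, with $C$
independent of $\tau$. The set $A_n'$ is a union of $e^{o(n)}$ orbits. Indeed, rows of
norm at most $\log n$ take $O(\log^kn)$ values, so their multiplicities can be chosen
in $e^{o(n)}$ ways. There are at most $C_0n/\log^2n$ other rows, each with
polynomially many possible values.

Moreover, $\dist_Y^2(\cdot,A_n')\le(1+\tau)\dist_Y^2(\cdot,A_n)+C\tau n$. By Jensen's
inequality and \eqref{eq:orbit},
\[
\E e^{-\dist_Y^2(\bN,A_n)/2}\le
e^{C\tau n}\big(e^{-n(x-C\tau)+o(n)}\big)^{1/(1+\tau)} .
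\]
Let $n\to\infty$ and then $\tau\to0$.
\end{proof}

\section{Proof of the comparison inequality}\label{app:frames}
We prove Theorem \ref{thm:frames}. Denote the probability in the theorem by $\Pi_n$,
and put
\[
\Omega_n=\det(I+Y)^{d/2}\,\E\exp\big(-\tfrac12\dist_Y^2(\bN,A_n)\big).
\]
Fix $\eps>0$. Choose $\eta>0$ so small that $\Delta_0=Y^{-1}-2\eta I$ is positive
definite and $\log\det(I+\Delta_0^{-1})\le\log\det(I+Y)+\eps$.

\medskip\noindent\textbf{Step 1: an interpolation.}
For frames $B,B'$, let $\theta(B,B')\in[0,k]$ be the squared norm of the antisymmetric
part of $B^\top B'$. If $J$ runs through an orthonormal basis of the antisymmetric
$k\times k$ matrices, then $\theta(B,B')=\sum_J\langle BJ,B'\rangle^2$. Each map
$B\mapsto BJ$ is an antisymmetric operator of norm at most one on $\R^{d\times k}$.
Hence $\theta(B,B')=\langle\mathsf T(B\otimes B),B'\otimes B'\rangle$ for a
\emph{symmetric} operator $\mathsf T$ of norm at most $k^2$. It follows that
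\[
\xi_p^\pm(B,B')=k^{-2p}\big(\langle B,B'\rangle^{2p}\pm k^{-2p}\theta(B,B')^p\big),
\qquad1\le p\le\log n,
\]
are positive semidefinite kernels with $\xi_p^\pm(B,B)=1$. Enumerate them as
$(\xi_i)$. Let $\zeta_i$ be centred Gaussian polynomials on $\St$ with these
covariances, and let $\bh\in\R^{d\times k}$ be standard Gaussian. All Gaussian objects
are independent.

Let $\tau>0$ and $\lambda>1$ be constants, to be fixed below. Take a
$\tau\sqrt n$-net $A_n'\subset A_n$ with at most $(1+2\sqrt{C_0}/\tau)^{nk}$ points,
and let $\pi$ be the uniform probability measure on $\St\times A_n'$. For
$t\in[0,1]$, $k\times k$ matrices $S\succeq0$ and $\Delta\succ0$, and a real vector
$x=(x_i)$, define
\begin{gather*}
\mathcal E(B,a)=-\tfrac12\big\|a-\sqrt t\,\bG B-\sqrt{1-t}\,\bN\big\|^2_{\Delta^{-1}}
+\langle\bh S^{1/2},B\rangle+\sum_ix_i\zeta_i(B),\\
Z=\Big(\int e^{\lambda\mathcal E}\dd\pi\Big)^{1/\lambda},\qquad
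\phi(t,S,\Delta,x)=\log\E Z .
\end{gather*}
The variable $Z$ is a convex functional of $\mathcal E$, and $s\mapsto s^{1/\lambda}$
is concave. Jensen's inequality for the $\zeta_i$ therefore gives
\begin{equation}\label{eq:perturb}
0\le\phi(t,S,\Delta,x)-\phi(t,S,\Delta,0)\le\tfrac\lambda2\|x\|^2 .
\end{equation}
For $D\succ0$ we have
$\langle\bh,BS^{1/2}\rangle\le\frac12\|\bh\|^2_{(I+D)^{-1}}+\frac12\langle S,I+D\rangle$.
Thus
\begin{equation}\label{eq:field}
\log\E\exp\Big(\max_B\langle\bh S^{1/2},B\rangle\Big)
\le\tfrac12\langle S,I+D\rangle+\tfrac d2\log\det(I+D^{-1}).
\end{equation}

By Jensen's inequality, $\Omega_n\ge e^{-Cn}$. So (F1) gives $C_1$ with
$\Pb(\|\bG\|_\op>C_1\sqrt n)\le\Omega_n$. Suppose that $\|\bG\|_\op\le C_1\sqrt n$ and
$\bG B_0\in A_n$. Then some $a\in A_n'$ satisfies
$\|a-\bG B\|\le(1+C_1)\tau\sqrt n$ for all frames with $\|B-B_0\|\le\tau$. By
invariance and a covering argument, these frames have measure at least
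$(1+2\sqrt k/\tau)^{-dk}$. We can therefore fix first $\tau$ small and then $\lambda$
large so that, on this event, $Z\ge e^{-\eps n}$ at
$(t,S,\Delta,x)=(1,0,\eta I,0)$. Consequently,
\begin{equation}\label{eq:endpoint}
\Pi_n\le\Omega_n+\exp\big(\eps n+\phi(1,0,\eta I,0)\big).
\end{equation}

\medskip\noindent\textbf{Step 2: derivatives.}
Reweight the law of the Gaussian variables by $Z/\E Z$. Given these variables, draw
$(B_l,a_l)$, $l\ge1$, independently from the probability measure proportional to
$e^{\lambda\mathcal E}\dd\pi$. Write $\Et$, $\mathsf P$ and $\mathsf{Var}$ for
expectation, probability and variance in this joint experiment. Put
\[
R=B_1^\top B_2,\qquad
W_l=\big(a_l-\sqrt t\,\bG B_l-\sqrt{1-t}\,\bN\big)\Delta^{-1}.
\]
There are finitely many Gaussian variables, and all integrands below grow at most
exponentially in them. This justifies differentiation and integration by parts.

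If $\mathcal E$ depends smoothly on a real parameter, with derivatives denoted by
dots, then
\begin{equation}\label{eq:derivs}
\dot\phi=\Et\dot{\mathcal E},\qquad
\ddot\phi\ge\Et\ddot{\mathcal E}+\mathsf{Var}(\dot{\mathcal E}),
\end{equation}
where $\mathcal E$ is evaluated at $(B_1,a_1)$. Indeed,
$\ddot\phi-\Et\ddot{\mathcal E}$ is $\lambda$ times the expected conditional variance
of $\dot{\mathcal E}$ given the Gaussian variables, plus the variance of its
conditional mean.

Let $f$ be a bounded function of $B_1,\dots,B_N$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\Et[f\zeta_i(B_1)]=x_i\,\Et\Big[f\Big(\lambda\sum_{l=1}^N\xi_i(B_1,B_l)
-(N\lambda-1)\xi_i(B_1,B_{N+1})\Big)\Big].
\end{equation}
Similarly, for every $P\succeq0$,
\begin{align}
\frac{\mathrm d}{\mathrm ds}\phi(t,S+sP,\Delta,x)\Big|_{s=0+}
&=\frac12\tr P+\frac{\lambda-1}2\,\Et\langle P,I-R\rangle,\label{eq:dS}\\
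\partial_t\phi&=\frac{\lambda-1}2\,\Et\langle W_1^\top W_2,I-R\rangle.\label{eq:dt}
\end{align}
For \eqref{eq:dS}, note that replacing $S$ by $S+sP$ amounts to adding an independent
field with covariance $s\langle P,B^\top B'\rangle$. For \eqref{eq:dt}, note that the
rows of the field $B\mapsto\sqrt t\,\bG B+\sqrt{1-t}\,\bN$ are independent, with
covariance $tB^\top B'+(1-t)I$. The gradient of $\mathcal E$ with respect to this
field at $(B_l,a_l)$ is $W_l$. The $t$-derivative of the covariance is $B^\top B'-I$,
which vanishes for $B=B'$, so only the term with two draws remains. By continuity,
\eqref{eq:dt} also holds one-sidedly at $t=1$.

\medskip\noindent\textbf{Step 3: a penalized maximum.}
Let $x^0$ have all coordinates equal to $n^{1/4}$. For symmetric $F$ with
$\|F\|\le\eta/2$ and a constant $\kappa>0$, put
\begin{multline*}
\Xi(t,S,F,x)=\phi\big(t,S,(1-t)\Delta_0+\eta I+F,x\big)\\
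-\tfrac12\langle S,I+\Delta_0\rangle-\kappa n\|F\|^2-2\lambda\|x-x^0\|^2-\eps nt .
\end{multline*}
By \eqref{eq:perturb}, and \eqref{eq:field} with $D=\Delta_0/2$, the function $\Xi$
tends to $-\infty$ as $\|S\|+\|x\|\to\infty$. So it has a maximizer. From now on all
quantities are evaluated there.

By \eqref{eq:ibp} with $f=1$, we have $\partial_{x_i}\phi=b_ix_i$ with
$1\le b_i\le2\lambda$. The first order condition is
$b_ix_i=4\lambda(x_i-n^{1/4})$. Together with the second order condition and
\eqref{eq:derivs}, it gives
\begin{equation}\label{eq:xcond}
n^{1/4}\le x_i\le2n^{1/4},\qquad\mathsf{Var}\big(\zeta_i(B_1)\big)\le4\lambda .
\end{equation}
In particular, $\|x\|^2=o(n)$.

Jensen's inequality gives $\max\Xi\ge\Xi(0,0,0,x^0)\ge-Cn$. On the other hand,
\eqref{eq:perturb} and \eqref{eq:field} give $\max\Xi\le Cn-\kappa n\|F\|^2$. Neither
constant depends on $\kappa$, so we may fix $\kappa$ such that $\|F\|<\eta/2$ at the
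maximizer. The derivatives of $\mathcal E$ with respect to $\Delta$, in a symmetric
direction $D$ with $\|D\|=1$, are
\[
\dot{\mathcal E}=\tfrac12\langle D,W_1^\top W_1\rangle,\qquad
\ddot{\mathcal E}=-\tr(W_1D\Delta^{-1}DW_1^\top)\ge-\tfrac2\eta\|W_1\|^2 .
\]
The first and second order conditions in $F$, with \eqref{eq:derivs}, now yield
\begin{equation}\label{eq:Pcond}
P:=\Et W_1^\top W_1=4\kappa nF,\qquad
\Et\|W_1^\top W_1-P\|^2\le Cn,\qquad\Et\|W_1\|^4\le Cn^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: the overlap is asymptotically symmetric.}
We show that, at the maximizer,
\begin{equation}\label{eq:symmetric}
\Et\,\theta(B_1,B_2)\longrightarrow0 .
\end{equation}
Put $\theta_l=\theta(B_1,B_l)$ and $m=1/\lambda\in(0,1)$. By \eqref{eq:xcond}, the
covariance of a bounded $f$ with $\zeta_i(B_1)$ is at most
$2\sqrt\lambda\|f\|_\infty$ in absolute value. Compute this covariance by
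\eqref{eq:ibp}, divide by $\lambda x_i$, and subtract the results for $\xi_p^+$ and
$\xi_p^-$. For fixed $N$ and $p$ we obtain an identity of Ghirlanda--Guerra type,
\[
(N-m)\,\Et[f\theta_{N+1}^p]=\sum_{l=2}^N\Et[f\theta_l^p]
+(1-m)\,\Et f\;\Et\theta_2^p+O(n^{-1/4}\|f\|_\infty).
\]
Consider any subsequential limit law $\mathsf P_\infty$ of $(\theta_l)_{l\ge2}$. Since
polynomials are dense in $C[0,k]$, under $\mathsf P_\infty$ the conditional law of
$\theta_{N+1}$ given $\theta_2,\dots,\theta_N$ is the following mixture. It puts
weight $1/(N-m)$ on each of these $N-1$ values, and the remaining weight on the law of
$\theta_2$. For $s>0$ it follows that
\begin{equation}\label{eq:urn}
\mathsf P_\infty(\theta_2>s,\dots,\theta_{N+1}>s)
\ge\mathsf P_\infty(\theta_2>s)\prod_{l=2}^N\frac{l-1}{l-m}
\ge c_mN^{m-1}\,\mathsf P_\infty(\theta_2>s)
\end{equation}
for some $c_m>0$.

Call an index $i\le N+1$ isolated if $\theta(B_i,B_l)>s$ for all other $l\le N+1$. No
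two isolated frames form a $\sqrt s$-regular pair. By Lemma \ref{lem:ramsey}, there
are fewer than $N_0=N(k,2,\sqrt s)$ isolated indices. By exchangeability, the index
$1$ is isolated with probability at most $N_0/(N+1)$. This is an open condition on
$(\theta_l)$, so the same bound holds for the left side of \eqref{eq:urn}. Letting
$N\to\infty$ gives $\mathsf P_\infty(\theta_2>s)=0$ for every $s>0$, which proves
\eqref{eq:symmetric}.

\medskip\noindent\textbf{Step 5: the maximum is attained at $t=0$.}
The matrix $P$ in \eqref{eq:Pcond} is positive semidefinite, so it is an admissible
direction for $S$. Maximality and \eqref{eq:dS} give
\[
(\lambda-1)\,\Et\langle P,I-R\rangle\le\langle P,\Delta_0\rangle .
\]
Suppose that $t>0$. Then the left derivative of $\Xi$ in $t$ is nonnegative. By
\eqref{eq:dt}, this means
\[
(\lambda-1)\,\Et\langle W_1^\top W_2,I-R\rangle\ge\langle P,\Delta_0\rangle+2\eps n .
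\]
Subtracting, we obtain
\begin{equation}\label{eq:contra}
(\lambda-1)\,\Et\langle W_1^\top W_2-P,I-R\rangle\ge2\eps n .
\end{equation}
The symmetric part of $I-R$ is $D=\frac12(B_1-B_2)^\top(B_1-B_2)\succeq0$. Hence
\[
\langle W_1^\top W_2-P,D\rangle\le
\tfrac12\langle W_1^\top W_1-P,D\rangle+\tfrac12\langle W_2^\top W_2-P,D\rangle,
\]
and the right side has expectation $O(\sqrt n)$ by \eqref{eq:Pcond}. The antisymmetric
part of $I-R$ is orthogonal to $P$. Its contribution to the expectation in
\eqref{eq:contra} is at most
\[
\big(\Et\|W_1\|^4\big)^{1/2}\big(\Et\,\theta(B_1,B_2)\big)^{1/2}=o(n)
\]
by \eqref{eq:Pcond} and \eqref{eq:symmetric}. This contradicts \eqref{eq:contra} for
large $n$. Thus $t=0$.

At $t=0$ we have $\Delta\preceq Y^{-1}$, so the first term of $\mathcal E$ is at most
$-\frac12\dist_Y^2(\bN,A_n)$. By \eqref{eq:perturb}, and \eqref{eq:field} with
$D=\Delta_0$,
\[
\phi(1,0,\eta I,0)-\eps n\le\Xi(1,0,0,x^0)\le\max\Xi
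\le\log\Omega_n+\tfrac12\eps d+o(n).
\]
Insert this in \eqref{eq:endpoint}. Since $\eps$ was arbitrary, the theorem follows.
\qed

\section{Proofs of main results}\label{app:main}
\begin{proof}[\bf Proof of Theorem \ref{thm:null}]
Fix $\eps>0$. Choose a finite set $\mathcal Y$ of positive definite matrices such that
every $0\preceq Y'\preceq cI$ satisfies $Y'\preceq Y\preceq Y'+\eps I$ for some
$Y\in\mathcal Y$. For large $n$, the event $M_{n,k,c}\ge x$ implies
\[
H_Y(\mu_{\bX B})\ge x_Y:=x+\tfrac\delta2\log\det(I+Y)-(1+k\delta)\eps
\]
for some $B$ and some $Y\in\mathcal Y$. By (F1), we may also assume that
$\|\bX\|_\op^2\le Cn$, at a cost of $e^{-xn}$ in probability.

Intersect with the event $\max_j|\rho_j-1|\le n^{-1/4}$ of (F2). It is independent of
$\bX$ and eventually has probability at least $1/2$. On the intersection,
$\|\bG B-\bX B\|=o(\sqrt n)$. By Lemma \ref{lem:index} i), $\bG B$ then lies in
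\[
A_n=\{a:\|a\|^2\le2Ckn,\ H_Y(\mu_a)\ge x_Y-\eps\}.
\]
By Theorem \ref{thm:frames} and Lemma \ref{lem:index} iii), this has probability at
most $\exp(-n[x-(2+k\delta)\eps]+o(n))$. Sum over $\mathcal Y$ and let $\eps\to0$. For
$\bG$, omit the use of (F2).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:radius}]
For $y\in(0,1]$, inequality \eqref{eq:talagrand} and $M_{n,k,1}\to0$ give
\[
\max_BW_2^2(\mu_{\bG B},\gamma_k)\le k\delta\,\frac{(1+y)\log(1+y)}y+o_\Pb(1).
\]
Let $y\to0$. For the lower bound we take, as in \cite{MZ}, the $k$ leading right
singular vectors. By the Marchenko--Pastur law, the projection has second moment at
least $k(1+\sqrt\delta)^2-o_\Pb(1)$, whereas $\gamma_k$ has second moment $k$. Its
distance from $\gamma_k$ is thus at least $\sqrt{k\delta}-o_\Pb(1)$. By (F2), both
bounds carry over to $\bX$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:dominate}]
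By invariance we may work under $\overline\Pb$. Put $w(B)=\prod_jL(B^\top X_j)$, so
that $\Lambda_n=e^{o(n)}\int w\dd B$ by \eqref{eq:Lq}. By (F1), \eqref{eq:transfer}
and \eqref{eq:class}, there is $C_1=C_1(L,\delta)>0$ such that
$\sup_Bw(B)\le e^{C_1n}$ with probability tending to one. Fix $c=c_0$ with
\begin{equation}\label{eq:c0}
\tfrac\delta4\log(c/4^k)>C_1 ,
\end{equation}
write $M=M_{n,k,c}$, and let $\eps>0$.

\medskip\noindent\textbf{Step 1: a majorant and a dual function.}
The functions
\[
z\mapsto j^{-1}+\sup_{z'}\big\{L(z')e^{-\alpha\|z'\|^2/2}-j\|z-z'\|\big\},
\qquad j\in\N,
\]
are continuous and uniformly bounded. They decrease to $L(z)e^{-\alpha\|z\|^2/2}$ at
every continuity point of $L$. Hence there is a continuous $\ell$ with
$0<\ell_-\le\ell\le\ell_+<\infty$ such that
\[
L(z)\le\widetilde L(z):=\ell(z)e^{\alpha\|z\|^2/2},\qquad
\int\widetilde L\dd\gamma_k\le e^\eps .
\]
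Put $\varrho=\ell_+/\ell_-$, and let $\chi\sim\gamma_k$. Take $r\ge2$ so large that
$\alpha r/(r-1)<1$ and
\begin{equation}\label{eq:mass}
\E\widetilde L(D^{1/2}\chi)\le e^{2\eps}\quad\text{whenever }
I\preceq D\preceq\tfrac r{r-1}I .
\end{equation}
This is possible by dominated convergence, because the density of $D^{1/2}\chi$ is at
most $\varphi(z)e^{\|z\|^2/(2r)}$.

For $c^{-1}I\preceq V\preceq\frac r{r-1}I$, define
\[
g_V(x)=\inf_{v\in\R^k}\log\E\big[\widetilde L(x+V^{1/2}\chi)e^{-v^\top\chi}\big],
\qquad
F_V(z_1,\dots,z_r)=e^{-rg_V(\bar z)}\prod_{i=1}^r\widetilde L(z_i),
\]
where $\bar z$ is the average of the $z_i$. The expression under the infimum is
continuous in $(V,x,v)$ and is at least $\log\ell_-+\|v\|^2/2$. So $g_V(x)$ is
continuous in $(V,x)$. Jensen's inequality gives
$g_V(x)\ge\log\ell_-+\alpha\|x\|^2/2$, and therefore
\begin{equation}\label{eq:Fbound}
F_V(z_1,\dots,z_r)\le\varrho^r\exp\Big(\frac\alpha2\sum_i\|z_i-\bar z\|^2\Big).
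\end{equation}

\medskip\noindent\textbf{Step 2: the contribution of one observation.}
We claim that there is $\eta>0$ with the following property. For large $d$, every
$\eta$-regular tuple whose matrix $V$ from \eqref{eq:QV} satisfies $V\succeq c^{-1}I$
obeys
\begin{equation}\label{eq:onepoint}
\E_0F_V(B_1^\top X_1,\dots,B_r^\top X_1)\le2\varrho\,r^{k/2}.
\end{equation}
Otherwise there are tuples violating \eqref{eq:onepoint} with $d\to\infty$ and
$\eta\to0$. Along a subsequence their matrices $V$ converge, and we denote the limit
by $V$ again. All $B_i^\top B_j$ with $i\ne j$ then converge to $I-V$. The vector
$(B_i^\top X_1)_i$ converges in law to the centred Gaussian vector with this
covariance. That vector can be written as
\[
z_i=\bar z+V^{1/2}(\chi_i-\bar\chi),
\]
where the $\chi_i\sim\gamma_k$ are independent of each other and of
$\bar z\sim\mathrm N(0,I-\frac{r-1}rV)$.

The sum in \eqref{eq:Fbound} is the quadratic form in $X_1$ with matrix
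$\sum_i(B_i-\overline B)(B_i-\overline B)^\top$. This matrix has rank at most $rk$,
and its operator norm tends to $\|V\|_\op\le r/(r-1)<1/\alpha$. By (F1), the variables
in \eqref{eq:onepoint} are bounded in $L^q$ for some $q>1$. So their expectations
converge to $\E F_V(z_1,\dots,z_r)$.

Condition on $\bar z=x$. For $v\in\R^k$, put
$f(y)=\widetilde L(x+V^{1/2}y)e^{-v^\top y}\varphi(y)$. The vector
$(\chi_i-\bar\chi)_i$ has the law of $(\chi_i)_i$ given $\sum_i\chi_i=0$, and under
this constraint the factors $e^{-v^\top\chi_i}$ cancel. With $*$ denoting convolution,
\[
\E\prod_{i=1}^r\widetilde L\big(x+V^{1/2}(\chi_i-\bar\chi)\big)
=\frac{f^{*r}(0)}{\varphi^{*r}(0)}
\le(2\pi r)^{k/2}\|f\|_\infty\Big(\int f\Big)^{r-1}.
\]
The function $f$ is the product of $\ell(x+V^{1/2}y)$ and a multiple of a normal
density with precision matrix $I-\alpha V\preceq I$. Hence
$\|f\|_\infty\le\varrho(2\pi)^{-k/2}\int f$. Taking the infimum over $v$ bounds the
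last display by $\varrho r^{k/2}e^{rg_V(x)}$. Thus
$\E F_V(z_1,\dots,z_r)\le\varrho r^{k/2}$, a contradiction.

\medskip\noindent\textbf{Step 3: reduction to regular tuples.}
Let $N=N(k,r,\eta)$ be as in Lemma \ref{lem:ramsey}. Draw $N$ frames independently
with density proportional to $w$. At least one of the $\binom Nr$ subsequences of
length $r$ is $\eta$-regular. Therefore
\begin{equation}\label{eq:replica}
\Big(\int w\dd B\Big)^r\le\binom Nr(I_0+I_1),\qquad
I_s=\int_{\mathcal T_s}\prod_{i=1}^rw(B_i)\dd B_1\cdots\mathrm dB_r .
\end{equation}
Here $\mathcal T_1$ consists of the $\eta$-regular tuples with $V\succeq c^{-1}I$, and
$\mathcal T_0$ of the other $\eta$-regular tuples.

On $\mathcal T_0$ we have $\det V\le2^k/c$. Since $r\le2^{r-1}$ and $c>4^k$, Lemma
\ref{lem:gram} gives $\det\Sigma\le(4^k/c)^{r-1}\le(4^k/c)^{r/2}$ there. By the same
lemma and Markov's inequality, $\mathcal T_0$ has measure at most
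$e^{o(n)}(4^k/c)^{rd/4}$. By \eqref{eq:c0}, $I_0\le1$ with probability tending to one.

\medskip\noindent\textbf{Step 4: comparison with the statistic.}
For a tuple in $\mathcal T_1$, take a polar decomposition $\overline B=BQ^{1/2}$ with
$B\in\St$. The matrices $Q$ and $V$ commute. Put
\[
Y=QV^{-1}\preceq cI,\qquad
\psi(\omega)=\log\E\widetilde L(Q^{1/2}\omega+V^{1/2}\chi).
\]
Since $Q+V=I+V/r$, \eqref{eq:mass} gives $\int e^\psi\dd\gamma_k\le e^{2\eps}$. Shifting
the Gaussian variable yields
\[
\E\big[\widetilde L(x+V^{1/2}\chi)e^{-v^\top\chi}\big]
=e^{\|v\|^2/2}\,\E\widetilde L(x-V^{1/2}v+V^{1/2}\chi).
\]
With $x=Q^{1/2}u$ and $v=V^{-1/2}Q^{1/2}(u-\omega)$, this shows that
\[
g_V(Q^{1/2}u)\le\psi(\omega)+\tfrac12(u-\omega)^\top Y(u-\omega).
\]
Moreover, $\log\det(I+Y)\le k/(r-1)-\log\det V$. Lemma \ref{lem:index} ii) and the
definition of $M$ now give
\[
\sum_{j=1}^ng_V(\overline B^\top X_j)\le nH_Y(\mu_{\bX B})+2\eps n
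\le n(M+2\eps)+\frac{kd}{2(r-1)}-\frac d2\log\det V .
\]
Consequently $I_1\le e^{rn(M+2\eps)+kd}J_n$, where
\[
J_n=\int_{\mathcal T_1}(\det V)^{-rd/2}\prod_{j=1}^n
F_V(B_1^\top X_j,\dots,B_r^\top X_j)\dd B_1\cdots\mathrm dB_r .
\]
On $\mathcal T_1$, the quantity $(\det V)^{-r}$ is at most $c^{kr}$. By Lemma
\ref{lem:gram} it is also at most $(cr)^k/\det\Sigma$. Split the exponent $d/2$ into
$rk/2$ and $(d-rk)/2$, and apply these two bounds respectively. Then
\eqref{eq:onepoint} and Lemma \ref{lem:gram} give, for large $n$,
\[
\E_0J_n\le e^{o(n)}(2\varrho r^{k/2})^n(cr)^{kd/2}\le e^{C_2n\log r},
\]
where $C_2$ does not depend on $r$.

We may have chosen $r$ so large that also $\eps r-C_2\log r\ge x_0$ and
$k\delta/r<\eps$. By Markov's inequality and \eqref{eq:transfer},
$J_n\le e^{\eps rn}$ with $\overline\Pb$-probability tending to one. Insert the bounds
for $I_0$ and $I_1$ in \eqref{eq:replica} and use $M\ge0$. This gives
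$n^{-1}\log\Lambda_n\le M+5\eps$ with probability tending to one. As $\eps$ was
arbitrary, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We first show that $n^{-1}\log\Lambda_n$ concentrates. Let $\Lambda_n'$ be the integral
defining $\Lambda_n$ with the last observation omitted. Under $\overline\Pb$, the ratio
$D=\Lambda_n/\Lambda_n'$ is the conditional density of $X_n$ given the other
observations. It is a mixture of the functions $L_d(B^\top\cdot)$. Since
$s\log^2s\le C(1+s^q)$, Jensen's inequality and \eqref{eq:Lq} show that $\log D$ has a
bounded second moment under $\overline\Pb$. By invariance the same holds under the
product measure $\Pb_\Theta$. The Efron--Stein inequality gives
$\mathrm{Var}_\Theta(\log\Lambda_n)\le Cn$, and so
\begin{equation}\label{eq:conc}
n^{-1}\log\Lambda_n=K_n+o_\Pb(1).
\end{equation}
By convexity of relative entropy and (F3),
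\begin{equation}\label{eq:Kupper}
0\le K_n\le n^{-1}\KL(\Pb_\Theta\|\Pb_0)\longrightarrow
\int L\log L\dd\gamma_{k_0}<\infty .
\end{equation}

i) If a test has size at most $e^{-n(K_n+\eps)}$, its power under $\overline\Pb$ is at
most
\[
\overline\Pb\big(\Lambda_n>e^{n(K_n+\eps/2)}\big)+e^{-n\eps/2},
\]
which tends to zero by \eqref{eq:conc}. For the second assertion, apply this to the
test that rejects when $p_n\le e^{-n(K_n+\eps)}$.

ii) By \eqref{eq:Kupper}, it suffices to argue along subsequences on which $K_n$
converges to some $K$. Theorem \ref{thm:dominate}, monotonicity in $k$ and $c$, and
\eqref{eq:conc} give $M_{n,k,c}\ge K-o_\Pb(1)$. By Theorem \ref{thm:null}, for fixed
$x\ge0$ and $\eps>0$ and for large $n$,
\[
M_{n,k,c}\ge x\quad\Longrightarrow\quad-n^{-1}\log p_{n,k,c}\ge x-\eps .
\]
With $x=\max(K-\eps,0)$, this gives $-n^{-1}\log p_{n,k,c}\ge K-o_\Pb(1)$, and i) gives
the reverse inequality. With $x=K+3\eps$, the same implication and i) show that
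$M_{n,k,c}\le K+o_\Pb(1)$.

Finally, fix an integer $k\ge\max(k_0,c_0)$. Then $p_n^*\le2k^2p_{n,k,k}$ for large
$n$, so $-n^{-1}\log p_n^*\ge K-o_\Pb(1)$. Again i) gives the reverse inequality.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:bounds}]
The upper bound is \eqref{eq:Kupper}. By (F3), the law of $\Theta^\top X_1$ under
$\Pb_\Theta$ converges weakly to $\nu$ and has bounded fourth moments. The law of large
numbers gives $W_2(\mu_{\bX\Theta},\nu)\to0$ in probability. Given $Y$, take
$B=\Theta$ and $c\ge\max(c_0,\|Y\|_\op)$ in \eqref{eq:stat}. Lemma \ref{lem:index} i)
and Theorem \ref{thm:main} ii) yield the first lower bound.

For the second, the sample mean satisfies
$\|\overline X\|^2=d/n+n^{-2}\sum_{i\ne j}X_i^\top X_j$. We have
$\|\E_\Theta X_1\|\to m$, and $\E_\Theta X_1X_1^\top$ has bounded operator norm. So
$\|\overline X\|^2$ has variance $O(1/n)$ and converges in probability to
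$\delta+m^2$. Take a frame with first column $\overline X/\|\overline X\|$, and
$Y=\mathrm{diag}(m^2/\delta,0,\dots,0)$. The claim follows from \eqref{eq:talagrand},
applied to the first coordinate, and Theorem \ref{thm:main} ii).
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:moments}]
Since $\psi_d(\beta)=O(d^{-\beta/2})$, we have
$\sqrt{nT_{n,\beta}}=\max_b|\sum_j(b^\top U_j)^\beta|+o(1)$. Under $\Pb_\Theta$, (F1)
and \eqref{eq:transfer} give $\max_b\sum_j(b^\top U_j)^2\le C$ with probability tending
to one. Also $\max_{i\ne j}|U_i^\top U_j|\to0$ in probability. Indeed, for each pair
the null tail is exponentially small by (F1), and it remains so under $\Pb_\Theta$ by
H\"older's inequality and \eqref{eq:Lq}.

Let $\eps\in(0,1)$. For any $b$, at most $C/\eps^2$ indices satisfy
$|b^\top U_j|>\eps$. The Gram matrix of these observations has operator norm
$1+o_\Pb(1)$, uniformly in $b$. So they contribute at most $1+o_\Pb(1)$ to
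$\sum_j|b^\top U_j|^\beta$. The other indices contribute at most $C\eps$. Hence
$\sqrt{nT_{n,\beta}}\le1+o_\Pb(1)$.

Under $H_0$, take $b=U_1$. The sum $\sum_{j\ge3}(U_1^\top U_j)^\beta$ tends to zero in
$L^1$ and is independent of $U_1^\top U_2$. For $s\in(0,1)$ and large $n$, therefore,
\[
\Pb_0\big(\sqrt{nT_{n,\beta}}\ge1+s^\beta/2\big)\ge\tfrac12\Pb_0(U_1^\top U_2\ge s)
=(1-s^2)^{d/2+o(d)} .
\]
With $\Pb_\Theta$-probability tending to one, the attained level of $T_{n,\beta}$ is at
least this large. Letting $s\to0$ shows that the slope is zero.
\end{proof}

\end{document}
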